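# Optimally Solving Coupled MDPs: A Complexity Classification of Finite Memoryless Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupancy states turn a decentralized POMDP (Dec-POMDP) into a continuous-state MDP, but their size depends on how the agents interact. We classify finite-horizon planning for teams in which each agent fully observes its own explicitly given MDP, and the MDPs interact through a fixed finite memoryless coupling. Call the coupling *transparent* if the agents split into unrelated groups, and all dependence within a group runs through a signal that every member sees. For any number of agents and a joint reward, exact planning is NP-complete for independent couplings, PSPACE-complete for the other transparent couplings, and NEXP-complete for all the rest. For two agents and a sum of local rewards, planning is in P if neither agent can influence the other's observations. Otherwise it is PSPACE-complete or NEXP-complete, again according to transparency. These last two lower bounds hold even for additive error $T^{1-\delta}$, for any fixed $\delta>0$, with rewards in $[0,1]$ and horizon $T$ in unary. For two agents, the non-transparent couplings are exactly those known in cryptography to yield oblivious transfer.

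## 1 Introduction

Finite-horizon planning in Dec-POMDPs is NEXP-complete [Bernstein *et al.*, 2002], so optimal solvers must exploit structure. Dibangoye *et al.* [2013] gave a general way to do so. They plan in an MDP whose states, called *occupancy states*, are distributions over system states and agent histories, and they shrink these states by merging equivalent histories. When the agents have independent dynamics, histories can be dropped altogether [Dibangoye *et al.*, 2012]. They proposed carrying this approach to other subclasses with structured interaction. This raises a basic question: which interactions allow an escape from NEXP?

We answer this question for locally observed MDPs joined by a finite memoryless interaction, such as a radio link, a shared resource or a correlated disturbance. The interaction is fixed, and the local tasks form the input. This mirrors the classification of satisfiability problems by their allowed constraints [Schaefer, 1978]. Our first result determines the complexity of exact planning with a joint reward, for every such interaction and every number of agents. Our second result treats two agents with local rewards, so that the interaction is all that connects them. It covers approximate as well as exact planning.

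The dividing line can be read from a single occupancy state. For two agents, use the interaction once with uniformly random inputs, and merge probabilistically equivalent histories. If the resulting matrix is diagonal, planning takes polynomial space. If not, exact planning with a joint reward is NEXP-complete. For example, a lossy link with acknowledgements gives a PSPACE-complete problem. Without acknowledgements, any fixed loss rate strictly between 0 and 1 gives an NEXP-complete problem, even with local rewards and even approximately.

The lower bounds are the main contribution. Reductions to general Dec-POMDPs design an environment that acts as a referee with hidden memory. Here the interaction is given to us and has no memory, and every state variable is visible to one of the agents.

Section 2 presents the model and earlier work. Section 3 states the classification and proves the upper bounds. Sections 4 and 5 prove the lower bounds for joint and local rewards, and Section 6 gives examples.

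## 2 Background and related work

We first define the planning problem and then review what is known about it.

### 2.1 Coupled MDPs

A *coupling* for $n\ge2$ agents is a rational conditional distribution $\Gamma(y\mid x)$, with inputs $x\in X=\prod_iX_i$ and outputs $y\in\prod_iY_i$ from finite sets. The pair $v_i=(x_i,y_i)$ is agent $i$'s *view*.

An *instance over* $\Gamma$ gives each agent a local MDP with states $S_i$, actions $A_i$, an initial state, an input rule $\xi_i$ and a transition rule $P_i$. Each step proceeds as follows.

1. Each agent chooses $a_i$, and the team earns $R(s,a)\in[0,1]$.
2. Inputs $x_i\sim\xi_i(\cdot\mid s_i,a_i)$ are drawn independently, followed by $y\sim\Gamma(\cdot\mid x)$.
3. States $s_i'\sim P_i(\cdot\mid s_i,a_i,v_i)$ are drawn independently. Agent $i$ observes only $(v_i,s_i')$.

This is a Dec-POMDP in which each agent knows its local state. A policy maps each agent's own history to an action, and deterministic policies suffice. Rewards are *local* if $R(s,a)=\sum_iR_i(s_i,a_i)$, and *joint* if unrestricted.

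The *planning problem* asks whether the optimal expected total reward over $T$ steps is at least a given rational. All tables are explicit and rational, and $T$ is written in unary. The coupling, and hence $n$, is fixed. The problem is in NEXP, since a policy can be guessed and evaluated in exponential time. In our constructions, local states include the time step.

### 2.2 Complexity results for Dec-POMDPs

The NEXP lower bound holds for two agents [Bernstein *et al.*, 2002] and for approximation [Rabinovich *et al.*, 2003]. Independent, locally observed dynamics give an NP-complete problem [Becker *et al.*, 2004; Goldman and Zilberstein, 2004]. Free communication reduces a Dec-POMDP to a POMDP [Pynadath and Tambe, 2002]. Liu *et al.* [2026] give algorithms under conditions on information sharing.

Closest to our question, Shen *et al.* [2006] relate membership in NP to short encodings of interaction histories. Allen and Zilberstein [2009] show that several restricted models, including event-driven interaction, remain NEXP-complete. To our knowledge, no earlier result classifies all fixed couplings.

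Our upper bound adapts the conditional independence arguments used for control sharing and common information [Mahajan, 2013; Nayyar *et al.*, 2013]. Our two-agent criterion comes from cryptography. There it characterizes the functionalities that yield oblivious transfer against semi-honest parties, given a noiseless channel [Kilian, 2000; Maji *et al.*, 2012]. Our proofs do not use that characterization.

## 3 Coupled MDPs as continuous-state MDPs

We now introduce the properties that govern complexity and show how transparency keeps occupancy states compact.

### 3.1 Preliminary definitions

A coupling is *independent* if $\Gamma(y\mid x)=\prod_i\Gamma_i(y_i\mid x_i)$. It is *transparent* if there are a partition of the agents into groups, labels $c_i(v_i)$ from a finite set $C$, and rational weights $g_i(v_i)\ge0$ such that

$$
\Gamma(y\mid x)=
\begin{cases}
\prod_i g_i(v_i)&\text{if the labels agree within each group,}\\
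0&\text{otherwise.}
\end{cases}\tag{1}
$$

Independent couplings are transparent. A two-agent coupling is *signalling* if, for some agent and some input of that agent, the distribution of its output depends on the other agent's input.

The *one-step occupancy state* $\eta(v)=\Gamma(y\mid x)/|X|$ is the distribution of views under uniform inputs. For a set $I$ of agents, the *cut at $I$* is $\eta$ written as a matrix, with rows indexed by the views of $I$ and columns by the other views.

A *core* is a nonsingular $2\times2$ submatrix with at most one zero entry. In a nonnegative matrix without a core, any two columns with a common positive row are proportional. This gives the following fact.

> (R) If a nonnegative matrix has no core, and its positive entries are connected by moves along rows and columns, then it has rank one.

Thus a two-agent coupling is transparent exactly when $\eta$ has no core, that is, when it consists of rank-one blocks on disjoint rows and columns. Probabilistic equivalence [Oliehoek *et al.*, 2009] merges proportional rows and proportional columns. It therefore makes $\eta$ diagonal, after deleting impossible views and reordering, in exactly this case.

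### 3.2 The classification

With a joint reward, independence and transparency determine the complexity.

**Theorem 1.** *Fix a coupling $\Gamma$ for $n\ge2$ agents. Planning over $\Gamma$ with joint rewards is*

1. *NP-complete if $\Gamma$ is independent;*
2. *PSPACE-complete if $\Gamma$ is transparent but not independent;*
3. *NEXP-complete otherwise.*

With local rewards, correlation matters only if one agent can also influence the other.

**Theorem 2.** *Fix a coupling $\Gamma$ for two agents. Planning over $\Gamma$ with local rewards is*

1. *in P if $\Gamma$ is not signalling;*
2. *PSPACE-complete if $\Gamma$ is signalling and transparent;*
3. *NEXP-complete if $\Gamma$ is signalling and not transparent.*

*In cases 2 and 3, for every fixed $\delta>0$, approximating the optimal value within additive error $T^{1-\delta}$ is hard for the same class.*

Theorem 1 limits every exact method, whichever compression it uses.

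**Corollary 1.** *Unless PSPACE $=$ NEXP, planning over $\Gamma$ with joint rewards takes polynomial space if and only if $\Gamma$ is transparent.*

### 3.3 Formulation and upper bounds

Under a transparent coupling, an agent needs to remember only the labels it has seen.

**Theorem 3.** *Let $\Gamma$ be transparent. Some optimal policy chooses each agent's action from its current local state and its sequence of past labels. Planning is in PSPACE.*

*Proof.* Fix a possibly randomized policy. Give each history of agent $i$ a weight: the product, over its steps, of the action probability and the factors $\xi_i$, $g_i$ and $P_i$. By (1), the probability of a joint history is the product of these weights if the label sequences agree within each group, and zero otherwise.

Let $\mu_i^h(s)$ be the total weight of agent $i$'s histories that have label sequence $h$ and end in $s$. Let $\mu_i^h(s,a)$ also include the probability of next choosing $a$. Define

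$$L_i^c(s,a,s')=\sum_{v=(x,y):\,c_i(v)=c}\xi_i(x\mid s,a)\,g_i(v)\,P_i(s'\mid s,a,v).$$

Then

$$\mu_i^{hc}(s')=\sum_{s,a}\mu_i^h(s,a)\,L_i^c(s,a,s'),\tag{2}$$

$$\Pr(s^t=s,\ a^t=a)=\prod_{\text{groups }I}\ \sum_{h\in C^t}\ \prod_{i\in I}\mu_i^h(s_i,a_i).\tag{3}$$

Replace the policy by the rules $d_i(a\mid h,s)=\mu_i^h(s,a)/\mu_i^h(s)$, chosen arbitrarily when the denominator is zero. By induction on (2), all weights are unchanged. By (3), so is the value. A history uses each distribution $d_i(\cdot\mid h,s)$ at most once, so the value is affine in each of them. We can therefore make them deterministic one at a time without loss.

To decide the planning problem, traverse each group's tree of label sequences depth first. At each node, guess the rules $d_i:S_i\to A_i$ and add the node's terms to that group's sums in (3). Only these sums and the data on the current path are stored. All numbers have a common denominator of polynomial length and are at most exponentially large. The value is then computed from (3). Savitch's theorem removes the guessing. □

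With a single group, this is a continuous-state MDP of dimension $\sum_i|S_i|$ at every horizon. Its Bellman equation is

$$
\upsilon^t(\mu)=\max_d\Big[\sum_sR(s,d(s))\prod_i\mu_i(s_i)+\sum_c\upsilon^{t+1}\big(\mu_1L_1^{c,d_1},\dots,\mu_nL_n^{c,d_n}\big)\Big],
$$

where $L_i^{c,d_i}(s,s')=L_i^c(s,d_i(s),s')$ and $\upsilon^T=0$.

The first case of each classification now follows. For an independent coupling the labels can be constant, so Theorem 3 gives a policy of polynomial size that (3) evaluates in polynomial time. NP-hardness holds already for local MDPs that ignore the coupling [Becker *et al.*, 2004].

If a two-agent coupling is not signalling, the distribution of $v_i$ given the joint history and joint action depends only on $(s_i,a_i)$. Each local state then evolves as an ordinary MDP. With local rewards, solving the two MDPs separately is optimal.

## 4 Lower bounds with joint rewards

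We first show that every non-transparent coupling contains one of two patterns. We then turn these patterns into reductions.

### 4.1 Two obstructions

A *box* is a product of sets of views, one set per agent. Two distinct points $u,u'$ in the support of $\eta$ are *adjacent* if the box $\prod_i\{u_i,u_i'\}$ contains no other support point. Their *audience* is $\{i:u_i\ne u_i'\}$. Conditioning $\eta$ on this box produces a coin that the audience sees and nobody else does.

Any two support points are joined by a path of adjacent points inside the box they span. Indeed, a third support point in that box is closer to both in Hamming distance, so induction applies.

**Lemma 1.** *If $\Gamma$ is not transparent, at least one of the following holds.*

*(A) Two distinct audiences, each of size at least two, intersect.*

*(B) Conditioned on some box, the views of a nonempty set $D$ of agents each encode one common bit, the views of a disjoint nonempty set $D'$ each encode a second common bit, and all other views are constant. The joint distribution of the two bits is a core.*

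*Proof.* Assume that (A) fails.

*Suppose some cut has a core.* Choose its rows $r,r'$ and columns $c,c'$ to minimize the sum of the Hamming distances from $r$ to $r'$ and from $c$ to $c'$. Name them so that the only possible zero is at $(r',c')$. Call a column *mixed* if it takes each coordinate from $c$ or $c'$ but equals neither. Define mixed rows in the same way.

A mixed column $c''$ vanishes on rows $r,r'$. Otherwise, on these rows, it forms a core with $c'$ if it is proportional to $c$, and a core with $c$ if it is not. Either contradicts minimality. Likewise, mixed rows vanish on columns $c,c'$. Hence $(r,c)$ is adjacent to $(r',c)$ and to $(r,c')$. Let $D$ and $D'$ be the two audiences.

Suppose the box spanned by the four corners contains another support point. Join it to $(r,c)$ by a path inside the box. The first non-corner point on this path has a mixed row and a mixed column. The step into it has an audience that meets both $D$ and $D'$, and $|D|\ge2$ because a mixed row exists. This gives (A), a contradiction. So (B) holds.

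*Suppose no cut has a core.* The audiences of size at least two are pairwise disjoint. Take them as groups, and put each remaining agent in its own group. Every step between adjacent points changes only one group. The cut at a group is therefore connected, and has rank one by (R). Hence $\eta$ is the product of its group marginals $\eta_I$.

Fix a group $I$ with $|I|\ge2$. By the product form, $\eta_I$ has no core in any cut, and its audiences are singletons or $I$. Divide its support into *blocks*, the components under changes of a single agent's view.

If two support points agree in some coordinate, a path inside their box never changes all of $I$. They therefore lie in the same block. So every member's view determines the block, and we use the block as its label.

Within a block, the cut at each single agent is connected, so it has rank one by (R). The views are thus independent given the block. This is the form (1), contrary to the hypothesis. □

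### 4.2 Reductions

For exact planning we may condition on boxes. Fix boxes $B^0,\dots,B^{T-1}$ of positive probability. In the *filtered process*, the views at step $t$ are drawn from $\eta(\cdot\mid B^t)$, regardless of states and actions.

To simulate this process over $\Gamma$, use uniform inputs, and let each local MDP record whether its views have always respected the boxes. If all have done so before step $t$, multiply the reward at step $t$ by $\prod_{l\ge t}\eta(B^l)$. Otherwise pay zero. Every policy's value is then multiplied by the same known constant $\prod_l\eta(B^l)$.

We may therefore work in the filtered process. A one-point box gives a step in which the views reveal nothing. Agents not mentioned below have a single action.

**Transparent, non-independent couplings.** Some group of size at least two has two different labels on the support. Otherwise $\Gamma$ would be a product of functions of single views, and normalizing each factor would make it independent. On a path between the two labels, some step changes the view of every group member. So there is a coin shared by two agents, say 1 and 2.

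We use the hidden-clause idea of Papadimitriou and Tsitsiklis [1987]. Given a quantified CNF formula, MDP 2 first draws a uniformly random clause. The variables are then assigned in order, universal ones by the shared coin and existential ones by agent 1. MDP 1 stores the latest value. After each assignment, agent 2 may point at the current variable, but it can do so only once. The team earns 1 if that variable's value satisfies the drawn clause.

If the formula is true, agent 1 follows a winning strategy. Agent 2 computes the same assignment from the coins and points at the first true literal, which earns 1. If the formula is false, every policy of agent 1 falsifies some clause on some coin sequence, so the value is below 1. This proves PSPACE-hardness.

The next two reductions start from TILING, which is NEXP-complete (see [Bernstein *et al.*, 2002]). The input is a set of tiles, horizontal and vertical compatibility relations, and $k$ in unary. The question is whether the $2^k\times2^k$ grid has a compatible tiling with a specified tile at the origin.

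**Case (A).** Name the audiences $D,D'$ so that $D'\not\subseteq D$. Number the agents so that $1\in D\cap D'$, $2\in D\setminus\{1\}$ and $3\in D'\setminus D$. As in [Feige and Shamir, 1992], an agent serves as memory for the referee.

1. MDP 2 draws a uniform position $j\le2k$.
2. The coin with audience $D$ is tossed $2k$ times, giving a cell $z$. MDP 2 stores the bit $z_j$.
3. Agent 1 names a tile, which MDP 1 stores.
4. The coin with audience $D'$ is tossed $2k$ times, giving a cell $z'$. During the same steps, agent 1 enters a cell $\hat z$ bit by bit. The team earns 1 if $\hat z_j=z_j$.
5. Agent 3 names a tile, and the team earns 1 if the test below is passed.

Reading low-order bits first, MDP 1 determines whether $z'$ equals $\hat z$, or is its right or upper neighbor, and whether $\hat z$ is the origin. The test requires equal tiles for equal cells, compatible tiles for neighbors, and the specified tile from agent 1 at the origin.

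A tiling gives value 2. Conversely, value 2 forces $\hat z=z$ always, because agent 1 never learns $j$. Agent 1's tile depends only on $z$, and agent 3's only on $z'$. Every pair $(z,z')$ has positive probability, so the two maps coincide and form a tiling.

**Case (B).** Let $1\in D$ and $2\in D'$, and let $M_{ab}$ be the probability that they see bits $a$ and $b$. After relabeling, $M_{00},M_{10},M_{11}>0$ and

$$\theta=\frac{M_{01}M_{10}}{M_{00}M_{11}}<1.$$

Put $K=2k$, and choose $N=O(K)$ with $K4^K\theta^N\le1/2$. Each of the two MDPs reads $2K$ runs of $N$ bits, and rejects unless every run is constant. It reads the run values in pairs, with $01$, $10$ and $11$ standing for $0$, $1$ and $*$.

MDP 2 accepts words in $\{0,1\}^K$, which are vertices of the cube. MDP 1 accepts words over $\{0,1,*\}$ with exactly one $*$, which are edges. An edge and a vertex that disagree in $d$ unstarred positions occur together with probability

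$$p\,\theta^{Nd},\qquad p=\big((M_{00}M_{11})^{K-1}M_{10}M_{11}\big)^N.$$

Thus each incident pair has probability $p$, and all non-incident pairs together have probability at most $p/2$.

Identify cells with vertices by writing both coordinates in the reflected Gray code. An edge of $\{0,1\}^k$ joins consecutive codewords exactly when its star is last, or the suffix after its star is a 1 followed only by zeros. The earlier codeword has even weight in the first case and odd weight in the second. So MDP 1 can determine with constant memory whether its edge is a grid edge, and how it is oriented.

Agent 1 names tiles for the even-weight and odd-weight endpoints of its edge, and agent 2 names one tile. The test requires that:

- agent 2's tile equals agent 1's tile for the parity of agent 2's vertex;
- agent 2 names the specified tile at the origin;
- agent 1's tiles are compatible if its edge is a grid edge.

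The team earns 1 unless both MDPs accept and the test fails. A tiling passes on every incident pair and gives value at least $1-p/2$. Without a tiling some incident pair fails, and the value is at most $1-p$. This completes the proof of Theorem 1. □

## 5 Lower bounds with local rewards

Filtering needs a joint reward and leaves exponentially small gaps, so Theorem 2 requires a different construction. By symmetry, we assume that $\Gamma$ signals from agent 1 to agent 2.

### 5.1 Protocols

A *protocol* consists of two local MDPs of polynomial size and a fixed schedule of polynomially many rounds. Each round has one of three kinds:

- *Local:* the agents act and their MDPs toss coins.
- *Sample:* the agents and their MDPs receive views drawn from $\eta$.
- *Send:* MDP 1 sends a bit to MDP 2 without error, and both agents see it.

At the end, the state of MDP 2 determines a payoff in $[0,1]$. Agent 1 never learns the local coins of MDP 2 or the actions of agent 2.

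**Lemma 2.** *Suppose it is hard for a class to decide whether a protocol's optimal payoff is at least $q+g$ or at most $q$, where $1/g$ is polynomially bounded. Then planning over $\Gamma$ with local rewards is hard for that class, even with additive error $T^{1-\delta}$.*

*Proof.* Use uniform inputs for sample rounds and fixed inputs for local rounds. Since $\Gamma$ signals, agent 2 has an input and an output whose probability differs under two inputs of agent 1. To send a bit, MDP 1 repeats the corresponding input while MDP 2 counts that output. The error probability decreases exponentially with the number of repetitions.

Draw in advance the outputs for all local rounds, and for every send round under both bit values. This table is independent of all other randomness. With polynomially many repetitions, all its entries decode correctly except with probability $g/4$.

Given a correct table, the agents' extra observations are functions of the sent bits. Any policy therefore induces a policy for the protocol with the same payoff, and any policy for the protocol can be followed. So the optimal payoffs differ by at most $g/4$, and a gap of $g/2$ remains.

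Finally, let MDP 2 pay its final payoff on each of $T'$ further steps, with all other rewards zero. For a sufficiently large polynomial $T'$, the gap $gT'/2$ exceeds $2T^{1-\delta}$. □

PSPACE-hardness now follows along the lines of [Condon *et al.*, 1997]. Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $1/2$ [Shamir, 1992]. MDP 1 tosses the verifier's coins, agent 1 supplies the prover's bits, and all are sent. Agent 1 then sends the gate values of the verifier's circuit.

Let $\Phi$ be the 3CNF formula stating that these values form an accepting computation, and let $|\Phi|$ count its clauses. MDP 2 draws a clause at the start, records the bits it mentions, and pays 1 if it is satisfied. The optimal payoff is 1 for inputs in the language, and at most $1-1/(2|\Phi|)$ otherwise. With Theorem 3, this proves case 2 of Theorem 2.

### 5.2 Erasing a string with a core

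Assume now that $\eta$ has a core. We use it to deliver a long string about half of the time, without agent 1 being sure whether it arrived. The method is to hash at the Slepian–Wolf threshold [Slepian and Wolf, 1973], where random fluctuations decide whether decoding succeeds. Such fluctuations were used for one-way cryptography by Agrawal *et al.* [2020].

Agent 1's view is a row of $\eta$, and agent 2's is a column. The *type* of a nonzero row is its class under proportionality. Let $p_\tau$ be the distribution of the column given type $\tau$.

A core provides non-proportional columns $w,w'$ with a common positive row $v^\circ$. They induce different posteriors on types, since the row is independent of the column given its type. Let $u\in\{0,1\}$ indicate a type on which these posteriors differ. Given the row $v^\circ$, the quantity $-\log_2\Pr(u\mid\text{column})$ takes different values at $w$ and $w'$. Its mean conditional variance given the row is therefore some $\sigma^2>0$. Let $H$ denote its mean.

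A *block* consists of $N$ independent samples, with row string $V$, column string $W$ and indicator string $U$. Put $\iota=-\log_2\Pr(U\mid W)$, and take an integer $m$ with $|m-NH|\le1$. For positive integers $\ell,k,\lambda$, call the block

$$\textit{low}\ \text{ if }\ \iota\le m-\lambda,\qquad\textit{high}\ \text{ if }\ \iota\ge m+\ell+k+\lambda.$$

**Lemma 3.** *There is a rational $c\in(0,1/2]$, depending only on $\Gamma$, with the following property. For every $\varepsilon>0$, if $N/(\ell+k+\lambda)^2$ exceeds a constant depending on $\Gamma$ and $\varepsilon$, then:*

1. *low and high each have probability at least $1/2-\varepsilon$;*
2. *on a set $\mathcal T$ of row strings of probability at least $1/2$, low and high each have conditional probability at least $c$ given $V$.*

*Proof.* The variable $\iota$ is a sum of $N$ bounded i.i.d. terms with positive variance. Part 1 follows from the Berry–Esseen theorem.

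Let $\mathcal T$ contain the strings with $|\mathbb E[\iota\mid V]-NH|\le B_0\sqrt N$ and $\mathrm{Var}(\iota\mid V)\ge N\sigma^2/2$. By Chebyshev's inequality, $\Pr(\mathcal T)\ge1/2$ for a constant $B_0$ and large $N$.

Given $V\in\mathcal T$, the terms remain independent and bounded. Both thresholds lie within $(B_0+1)\sqrt2/\sigma$ conditional standard deviations of the conditional mean. A second application of Berry–Esseen gives part 2. □

Let $F$ be a uniformly random $(m+\ell+k)\times N$ matrix over $\mathbb F_2$. Write $FU=(\Sigma,K,Z)$, with a *syndrome* $\Sigma$ of $m$ bits, a *key* $K$ of $\ell$ bits and a *tag* $Z$ of $k$ bits. We set $k=\lceil\log_2(1/\varepsilon)\rceil$ and $\lambda=\lceil2\log_2(1/(c\varepsilon))\rceil$.

**Lemma 4.** *(a) From $(F,W,\Sigma)$, one can recover $U$ with probability at least $\Pr(\mathrm{low})-\varepsilon$.*

*(b) Let $E$ be an event determined by $(V,W)$ that implies high and has probability at least $c^2$. Given $E$, the triple $(F,W,FU)$ is within total variation distance $\varepsilon$ of $(F,W)$ together with an independent uniform string.*

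*Proof.* (a) At most $2^{m-\lambda}$ strings have probability at least $2^{\lambda-m}$ given $W$, and in a low block $U$ is one of them. The probability that another of them has the same syndrome is at most $2^{-\lambda}\le\varepsilon$.

(b) The leftover hash lemma [Dodis *et al.*, 2008] bounds the distance by $\frac12\sqrt{2^{m+\ell+k}\,p^*}$, where $p^*=\sum_W\max_U\Pr(U,W\mid E)$. Since $E$ implies high, $p^*\le2^{-(m+\ell+k+\lambda)}/c^2$. □

### 5.3 The reduction

Fix a language in NEXP. We use the scaled-up PCP theorem [Babai *et al.*, 1991; Arora *et al.*, 1998; see Arora and Barak, 2009, Chapter 11]. It gives a polynomial-time map from an input and a random string of polynomial length to a three-literal clause. For a yes-input, one assignment satisfies all the clauses. For a no-input, every assignment falsifies at least a constant fraction $4\gamma>0$ of them.

Use two more random bits to select either the clause, or an equality test that reads one of its three variables three times. After padding, each $r\in\{0,1\}^\ell$ specifies addresses $q_1(r),q_2(r),q_3(r)\in\{0,1\}^\ell$ and a satisfiable test on three bits.

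For a no-input and any three assignments $f_1,f_2,f_3$, the triple $(f_b(q_b(r)))_{b=1,2,3}$ fails at least a fraction $\gamma$ of the tests. Indeed, each clause falsified by $f_1$ makes one of its four tests fail.

Set $\varepsilon=c^9\gamma/100$ and take $N=O(\ell^2)$ as in Lemma 3. The protocol runs as follows.

1. Four blocks $(V_b,W_b)$, for $b=0,1,2,3$, are sampled.
2. MDP 1 tosses and sends independent matrices $F_0,\dots,F_3$, one bit at a time. Write $F_bU_b=(\Sigma_b,K_b,Z_b)$ and $r=K_0$.
3. Agent 1 sends strings that are meant to be $\Sigma_b$ and $C_b=K_b\oplus q_b(r)$, for $b=1,2,3$.
4. Agent 2 enters a tag $Z_b'$ and a bit $\beta_b$, for $b=1,2,3$.
5. Agent 1 sends a report of all $4N$ types, strings meant to be $Z_1,Z_2,Z_3$, bits $\alpha_1,\alpha_2,\alpha_3$, and the gate values of a checking circuit.

Types are encoded so that every bit pattern denotes a type. The circuit checks that the sent syndromes, ciphertexts $C_b$ and tags agree with the matrices and the reported types. It also checks that $\alpha$ passes the resulting test $r$. Let $\Phi$ be the 3CNF formula on the sent bits that expresses an accepting computation.

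Nobody but agent 1 knows the true types. We elicit them with a proper scoring rule, as in peer prediction [Miller *et al.*, 2005]. With $e_w$ the unit vector at column $w$, put

$$\mathrm{score}(\tau,w)=1-\tfrac12\|p_\tau-e_w\|_2^2\in[0,1].$$

Reporting $\tau'$ when the type is $\tau\ne\tau'$ lowers the expected score by $\frac12\|p_\tau-p_{\tau'}\|_2^2$. This is at least a constant $\kappa>0$.

At the start, MDP 2 draws one of the $4N$ positions and one clause of $\Phi$, both uniformly. Its payoff is

$$\tfrac13\big(\mathrm{score}+\mathrm{clause}+\rho\cdot\mathrm{match}\big),\qquad\rho=\min\Big\{\frac{\kappa}{4N},\frac1{|\Phi|}\Big\}.\tag{4}$$

Here *score* is evaluated at the drawn position, and *clause* indicates that the drawn clause is satisfied. The term *match* is the fraction of $b\in\{1,2,3\}$ for which $(Z_b',\beta_b)$ equals the tag and bit sent by agent 1. MDP 2 stores two indices and a constant number of symbols, so it has polynomially many states.

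### 5.4 Analysis

**Agent 1 may be assumed honest.** Everything it sends is a function of the row strings and matrices. Call it honest on these data if it reports the true types and satisfies $\Phi$. Honesty is always possible, because every test is satisfiable.

Given the data, dishonesty lowers the expectation of $\mathrm{score}+\mathrm{clause}$ by at least $\rho$. It raises $\rho\cdot\mathrm{match}$ by at most $\rho$. So against any policy of agent 2, switching to honesty loses nothing. The first two terms of (4) then have a fixed, known rational expectation, and it remains to bound $\mathbb E[\mathrm{match}]$.

**Yes-inputs.** Both agents use one satisfying assignment. For each $b$, agent 2 decodes $U_b$, computes $K_b$ and $Z_b$, and recovers $q_b(r)$ from $C_b$. Lemmas 3 and 4(a) give

$$\mathbb E[\mathrm{match}]\ge\tfrac12-2\varepsilon.\tag{5}$$

**No-inputs.** Fix $b\in\{1,2,3\}$. Everything agent 2 sees before answering is determined by $(F_b,W_b,\Sigma_b,K_b)$, the other blocks and matrices, and the coins of MDP 2. By Lemma 4(b), it guesses $Z_b$ in a high block with probability at most $2^{-k}+\varepsilon\le2\varepsilon$. The block fails to be high with probability at most $1/2+\varepsilon$. Therefore

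$$\mathbb E[\mathrm{match}]\le\tfrac12+3\varepsilon-\tfrac13\sum_{b=1}^3\Pr(\text{block $b$ is low and }\beta_b\ne\alpha_b).\tag{6}$$

To bound the sum, let $Q$ be the distribution of a block conditioned on being high with $V\in\mathcal T$. This event has probability at least $c/2\ge c^2$. Hence

$$\Pr(V,W)\ge c^2Q(V,W),\qquad\Pr(V,W,\mathrm{low})\ge c^3Q(V)\Pr(W\mid V,\mathrm{low}).\tag{7}$$

Consider an auxiliary experiment. Draw all four blocks independently from $Q$, draw the matrices and the coins of MDP 2, and run agent 1. For each $b\ge1$, draw $W_b'\sim\Pr(\cdot\mid V_b,\mathrm{low})$. Let $\beta_b^*$ be the $b$-th bit that agent 2 enters when $W_b$ alone is replaced by $W_b'$.

Apply the second inequality of (7) to block $b$, and the first to the other three blocks. This gives

$$\Pr(\text{block $b$ is low and }\beta_b\ne\alpha_b)\ge c^9\,\Pr{}_{\!\rm aux}(\beta_b^*\ne\alpha_b).\tag{8}$$

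We claim that $\beta^*$ fails test $r$ with probability at least $\gamma-4\varepsilon$. Put $J_b=(F_b,W_b,\Sigma_b)$. By Lemma 4(b), we can change the distribution of each block's data by at most $\varepsilon$ in total variation so that $K_b$ is uniform and independent of $J_b$. In doing so we keep the conditional distribution of $W_b'$ given $(J_b,K_b)$, choosing it arbitrarily where it is undefined. Write $W_b'$ as a function of $J_b$, $K_b$ and an independent random seed.

After this change, $(C_1,C_2,C_3)$ is uniform and independent of $(r,J_0,\dots,J_3)$. Condition on all the $J_b$, the ciphertexts, the seeds and the coins of MDP 2. Then $r$ is still uniform. Since $K_b=C_b\oplus q_b(r)$, the string $W_b'$ depends only on $q_b(r)$. All other arguments of $\beta_b^*$ are fixed.

Thus $\beta_b^*=f_b(q_b(r))$ for three fixed assignments, and the test fails with probability at least $\gamma$. Undoing the four changes proves the claim.

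Since $\alpha$ always passes, each such failure forces $\beta_b^*\ne\alpha_b$ for some $b$. Combining (6) and (8),

$$\mathbb E[\mathrm{match}]\le\tfrac12+3\varepsilon-\tfrac13c^9(\gamma-4\varepsilon)\le\tfrac12-20\varepsilon.$$

Together with (4) and (5), this separates the optimal payoffs by $6\rho\varepsilon$, which is inverse polynomial. Lemma 2 completes the proof of Theorem 2. □

## 6 Examples

Table 1 applies the classification to familiar interactions. Links carry one bit from agent 1 to agent 2. Loss rates are fixed rationals in $(0,1)$, and flip rates are fixed rationals in $(0,1/2)$.

| Coupling | Joint rewards | Local rewards |
|---|---|---|
| No interaction | NP | in P |
| A fair coin seen by both agents | PSPACE | in P |
| A fair coin seen through independent bit flips | NEXP | in P |
| Noiseless link | PSPACE | PSPACE |
| Lossy link, sender told of losses | PSPACE | PSPACE |
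| Lossy link, sender not told | NEXP | NEXP |
| Bit-flip link, sender sees the output | PSPACE | PSPACE |
| Bit-flip link, no feedback | NEXP | NEXP |
| Binary requests, both see their sum | PSPACE | PSPACE |
| Binary requests, both see only whether they collide | NEXP | NEXP |

Table 1: Complexity of planning for two agents. The entries NP, PSPACE and NEXP denote completeness.

Each entry requires inspecting one small matrix. For the unacknowledged link with loss rate $p$, take the rows "sent 0" and "sent 1" and the columns "lost" and "received 0". They give a core proportional to $\left(\begin{smallmatrix}p&1-p\\p&0\end{smallmatrix}\right)$. An acknowledgement splits each row in two and removes the core.

With three agents, hardness can arise from noiseless sharing alone. If agents 1 and 2 share one coin and agents 2 and 3 share another, the two audiences intersect. Planning with joint rewards is then NEXP-complete.

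## 7 Conclusion

This paper classifies planning for locally observed MDPs joined by a fixed finite memoryless coupling. With joint rewards, transparent couplings admit compact occupancy states and planning in polynomial space, and every other coupling is NEXP-complete. For two agents with local rewards, the same boundary holds whenever one agent can signal to the other, and it persists under approximation.

Several questions remain open. The lower bounds of Theorem 1 concern exact planning, and Theorem 2 is limited to two agents. We have not settled approximation with error proportional to the horizon. Finally, extending the classification to couplings with a hidden state would bring benchmarks such as the multi-agent tiger problem within its scope.

## References

[Agrawal *et al.*, 2020] S. Agrawal, Y. Ishai, E. Kushilevitz, V. Narayanan, M. Prabhakaran, V. Prabhakaran, and A. Rosen. Cryptography from one-way communication: On completeness of finite channels. In *ASIACRYPT*, 2020.

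[Allen and Zilberstein, 2009] M. Allen and S. Zilberstein. Complexity of decentralized control: Special cases. In *NIPS*, 2009.

[Arora and Barak, 2009] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45(3), 1998.

[Babai *et al.*, 1991] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1, 1991.

[Becker *et al.*, 2004] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR*, 22, 2004.

[Bernstein *et al.*, 2002] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4), 2002.

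[Condon *et al.*, 1997] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2), 1997.

[Dibangoye *et al.*, 2012] J. S. Dibangoye, C. Amato, and A. Doniec. Scaling up decentralized MDPs through heuristic search. In *UAI*, 2012.

[Dibangoye *et al.*, 2013] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. In *IJCAI*, 2013.

[Dodis *et al.*, 2008] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 38(1), 2008.

[Feige and Shamir, 1992] U. Feige and A. Shamir. Multi-oracle interactive protocols with constant space verifiers. *JCSS*, 44(2), 1992.

[Goldman and Zilberstein, 2004] C. V. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *JAIR*, 22, 2004.

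[Kilian, 2000] J. Kilian. More general completeness theorems for secure two-party computation. In *STOC*, 2000.

[Liu *et al.*, 2026] X. Liu, H. You, and K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664, 2026.

[Mahajan, 2013] A. Mahajan. Optimal decentralized control of coupled subsystems with control sharing. *IEEE Transactions on Automatic Control*, 58(9), 2013.

[Maji *et al.*, 2012] H. K. Maji, M. Prabhakaran, and M. Rosulek. A unified characterization of completeness and triviality for secure function evaluation. In *INDOCRYPT*, 2012.

[Miller *et al.*, 2005] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9), 2005.

[Nayyar *et al.*, 2013] A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control*, 58(7), 2013.

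[Oliehoek *et al.*, 2009] F. A. Oliehoek, S. Whiteson, and M. T. J. Spaan. Lossless clustering of histories in decentralized POMDPs. In *AAMAS*, 2009.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Pynadath and Tambe, 2002] D. V. Pynadath and M. Tambe. The communicative multiagent team decision problem: Analyzing teamwork theories and models. *JAIR*, 16, 2002.

[Rabinovich *et al.*, 2003] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. The complexity of multiagent systems: The price of silence. In *AAMAS*, 2003.

[Schaefer, 1978] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[Shamir, 1992] A. Shamir. IP = PSPACE. *JACM*, 39(4), 1992.

[Shen *et al.*, 2006] J. Shen, R. Becker, and V. Lesser. Agent interaction in distributed POMDPs and its implications on complexity. In *AAMAS*, 2006.

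[Slepian and Wolf, 1973] D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19(4), 1973.
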